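\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SPS}{\Sigma\Pi\Sigma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{Proper reconstruction of depth three circuits with top fan-in two\\ in polynomial time over every fixed finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
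We study black-box reconstruction of sums of two products of $d$ linear forms in $n$ variables over $\F_q$. Known algorithms recover two such products only when the circuit has high rank. In low rank they take quasi-polynomial time and return a circuit from a larger class, even over $\F_2$. We remove the rank assumption for every fixed $q$.
\begin{itemize}
\item $[$Reconstruction$]:$ A deterministic algorithm, which queries the polynomial over a small extension of $\F_q$, finds a circuit with top fan-in two in time $2^{q^{O(1)}}(nd)^{O(1)}$. Unless the polynomial is itself a product of linear forms, it finds all such circuits.
\item $[$Counting$]:$ A polynomial that is not a product of linear forms over $\F_q$ has at most $2^{q^{O(1)}}$ such circuits, whatever its degree and number of variables. There are examples with $2^{\Omega(\sqrt q)}$ circuits.
\end{itemize}
Both results follow from a structure theorem. On an irreducible projective hypersurface that is not a hyperplane defined over $\F_q$, the linear forms over $\F_q$ satisfy only $O(q^9)$ independent multiplicative relations. This bound depends neither on the dimension nor on the degree of the hypersurface.
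\end{abstract}

\section{Introduction}

In the reconstruction problem for a class of arithmetic circuits, we can evaluate a polynomial from the class at points of our choice, and we must produce a circuit for it. The algorithm is \emph{proper} if its output lies in the same class. For a single product of linear forms this is black-box factorization \cite{KT90}. The next class consists of sums of two such products, that is, depth three circuits with top fan-in two.

Shpilka \cite{Shp09} gave the first algorithm for this class over a finite field $\F$. It is randomized, takes time quasi-polynomial in $n,d,|\F|$, and is proper when the rank of the circuit is $\Omega(\log^2d)$. The \emph{rank} is the dimension spanned by the linear forms that remain after the common factors of the two products are removed. Karnin and Shpilka \cite{KS09} gave a deterministic algorithm for every constant top fan-in, which is quasi-polynomial and improper. Sinha treated top fan-in two in characteristic zero, for rank above a constant \cite{Sin16}, and then over finite fields with polynomial dependence on $\log|\F|$ \cite{Sin21}. The latter paper is our starting point. It gives a proper randomized polynomial time algorithm in rank $\Omega(\log^3d)$. In ranks from $5$ to $O(\log^3d)$ it takes quasi-polynomial time and outputs up to $d^{\mathrm{rank}}$ product gates.

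Proper polynomial time algorithms are known for multilinear circuits and sums of powers with constant top fan-in \cite{BSV21}. For unrestricted depth three circuits with constant top fan-in, recent algorithms \cite{SaSh25,SSV25} work in characteristic zero or large characteristic, take quasi-polynomial time, and output generalized circuits. To our knowledge, no published algorithm properly reconstructs all circuits of top fan-in two in polynomial time, even over $\F_2$.

High rank helps because it makes the circuit unique. Uniqueness fails up to logarithmic rank. Let $U$ be a space of linear forms over $\F_q$ in the variables $x_5,x_6,\ldots$, and put $P(x)=\prod_{u\in U}(x+u)$. This polynomial is $\F_q$-linear in $x$, a fact that also underlies the identities of Kayal and Saxena \cite{KaSa07}. Hence
\begin{equation}\label{eq:example}
P(x_1)P(x_2)+P(x_3)P(x_4)=P(x_1+x_3)P(x_2)+P(x_3)P(x_4-x_2),
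\end{equation}
and both sides have rank $4+\log_q(d/2)$. Because of non-uniqueness, \cite{Sin21} expresses doubt that proper reconstruction is feasible in low rank. This leaves two questions.

{\bf (Q1)} Over a fixed finite field, can every sum of two products of linear forms be properly reconstructed in polynomial time? {\bf (Q2)} How many such circuits can one polynomial have?

The answer to the first is yes. The answer to the second is bounded in terms of the field alone, provided the polynomial is not a single product.

\subsection{Our Results}

\paragraph{Notation:} Throughout, $\F=\F_q$ has characteristic $p$, and all implied constants are absolute. A \emph{product} is a scalar, possibly zero, times a product of linear forms over $\F$. A \emph{$\SPS(2,n,d,\F)$ circuit} for $f\in\F[x_1,\ldots,x_n]$ is an ordered pair $(M_1,M_2)$ of products of $d$ linear forms with $f=M_1+M_2$. Two circuits are equal if their gates $M_1,M_2$ are equal as polynomials. Circuits with affine factors reduce to this case by homogenization. As in \cite{Sin21}, the black-box may be queried over an extension field, here of size $(ndq)^{O(1)}$.

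\begin{theorem}[Proper reconstruction]\label{thm:alg}
There is a deterministic algorithm with the following behavior. Given $n,d$ and a black-box for a polynomial $f$ that has a $\SPS(2,n,d,\F_q)$ circuit, it outputs such a circuit in time $2^{O(q^{18})}(nd)^{O(1)}$. If $f$ is not a product, it outputs all such circuits.
\end{theorem}

\begin{theorem}[Number of circuits]\label{thm:count}
A polynomial that is not a product has at most $2^{O(q^9\log q)}$ circuits in $\SPS(2,n,d,\F_q)$. For every $q\ge16$ and $r\ge2$, some polynomial that is not a product has at least $2^{\lfloor\sqrt q/2\rfloor-2}$ such circuits of rank $r$.
\end{theorem}

We make some remarks on these statements.
\begin{itemize}
\item Theorem \ref{thm:alg} covers all ranks, including the ranks $2,3,4$ left out of \cite{Sin21}. The exponent of $nd$ does not depend on $q$.
\item Our running time is exponential in a power of $q$. So over large fields Theorem \ref{thm:alg} does not replace \cite{Sin21}. By Theorem \ref{thm:count}, such a dependence is necessary for listing all circuits. We do not show that it is necessary for finding one, and we do not treat top fan-in above two.
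\item The class can also be recognized. Given any black-box form of degree $d$, run the algorithm for the stated time and compare its output with the black-box at random points. This decides with bounded error whether a $\SPS(2,n,d,\F_q)$ circuit exists.
\item Products must be excluded from Theorem \ref{thm:count}, since $G\ell=G(\ell-\ell')+G\ell'$ for every $\ell'$.
\end{itemize}

If $f=M_1+M_2$, then $M_1/M_2=-1$ on every non-linear component of $\{f=0\}$. A circuit is therefore a multiplicative relation among linear forms on a known hypersurface. Our main structural result says that there are few independent relations.

\begin{proposition}\label{prop:rank}
Let $\K\supseteq\F_q$ be algebraically closed. Let $g\in\K[x_1,\ldots,x_n]$ be homogeneous, irreducible, and not proportional to a linear form over $\F_q$. Let $\ell$ range over the non-zero linear forms over $\F_q$, one from each proportionality class. Then the integer vectors $e$ such that $\sum_\ell e_\ell=0$ and $\prod_\ell\ell^{e_\ell}$ is constant on $\{g=0\}$ form a group of rank $O(q^9)$.
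\end{proposition}

For $g=x_1-\gamma x_2$ with $\gamma\notin\F_q$ the rank is at least $q$, so polynomial growth in $q$ is unavoidable.

The proof uses a statement about projections. Let $e$ be a real function on the points of a finite projective space over $\F_q$. Its projection $\pi_xe$ from a point $x$ assigns to each line through $x$ the sum of $e$ over the other $q$ points of that line.

\begin{proposition}\label{prop:proj}
Let $\cS$ and $\cT\neq\emptyset$ be sets of points, and let $E$ be a space of real functions supported on $\cS$. If $\dim\pi_x(E)\le\sigma$ for all $x\in\cT$, then
\[
\dim E\le 2q(\sigma+1)+q^2\frac{|\cS|}{|\cT|}.
\]
\end{proposition}

\subsection{Ideas and analysis of the main algorithm}

Let $h$ be what remains of $f$ after its linear factors are removed, and let $t=\deg h$. We regard linear forms as points of a projective space. A line $W$ of this space is \emph{vanishing} if $h$ is zero on the co-dimension $2$ subspace that $W$ defines.

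\subsubsection{Proposition \ref{prop:rank}: Key ideas}
Suppose a relation involves no form on a vanishing line $W$. Restricting it to the corresponding subspace shows that its projection from $W$ is zero. So the projection from $W$ of the whole space of relations has dimension at most $q+1$.

Proposition \ref{prop:proj} undoes a projection when there are about as many centers as points in the support. Here this condition is met. If $\Delta$ is the largest number of vanishing lines through a point, then only $O(q^2\Delta)$ forms occur in relations. If each of them lies on $\Delta/q^{O(1)}$ vanishing lines, two applications of Proposition \ref{prop:proj} finish the proof.

Otherwise one of the forms lies on few vanishing lines. We show that nearly all the others then define hyperplanes tangent to $\{h=0\}$. Tangency gives extra equations, which force a subspace of bounded co-dimension to have small support. Finally, a logarithmic derivative shows that a non-zero relation cannot have small support.

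\subsubsection{Theorems \ref{thm:alg} and \ref{thm:count}: Key ideas}
We compute the space of relations from Newton polygons of $h$. The exponent vectors of the circuits for $f$ lie in it, have $\ell_1$ norm $O(q^4t)$, and are at distance at least $2t$ from one another. A packing argument then bounds their number. To find them we search a coarse grid, and correct each grid point by rational reconstruction modulo $h$.

This requires a short list of candidate forms. We begin with a restriction to logarithmically many variables, where all forms can be listed, and restore the variables one at a time. The list stays short by Theorem \ref{thm:count}.

\paragraph{Comparison with earlier work:}
Vanishing subspaces of co-dimension $2$, and hyperplanes on which $h$ splits, are the main objects of \cite{Sin21}. There and in \cite{Shp09}, one gate is glued together from its projections along $\Omega(\log d)$ independent forms. We instead apply projections to the space of all relations at once, and so need no independent forms. The trace computation for Proposition \ref{prop:proj} is of the kind used for design matrices \cite{BDWY11}. Decoding a multiplicative relation by rational reconstruction is a known idea \cite{MTZ03,DP19}. Our reduction to four variables is the encoding map of a Gabidulin code \cite{Gab85}.

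\section{Preliminaries}

\subsection{Notations and definitions}

The algorithm moves its input to four variables over a larger field. We use a setting that covers both the input and its image.

\begin{definition}[Faithful space]
Let $\K\supseteq\F$ be a field and $m\ge4$. A finite $\F$-space $V$ of linear forms in $\K[z_1,\ldots,z_m]$ is \emph{faithful} if every $\F$-independent set of at most four of its elements is $\K$-independent. \emph{Points, lines} and \emph{planes} are $\F$-subspaces of $V$ of dimensions $1,2$ and $3$. We identify each point with a fixed generator, and each subspace with its set of points.
\end{definition}

The space of all forms over $\F$ is faithful; we add unused variables if $n<4$. For a subspace $U$, let $(U)$ be the prime ideal it generates. We often use the following consequence of faithfulness. If $U$ is a point or a line, then points outside $U$ are non-zero modulo $(U)$, and two of them are proportional modulo $(U)$ exactly when they span the same subspace together with $U$.

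\begin{definition}[Exponent vectors and projections]
For a vector $e$ indexed by points, put $e(U)=\sum_{\ell\in U}e_\ell$. The \emph{projection} $\pi_Ue$ is the function on the points $U'/U$ of $V/U$ with values $e(U')-e(U)$. For an integer vector $e$ put
\[
A_e=\prod_{e_\ell>0}\ell^{e_\ell},\qquad B_e=\prod_{e_\ell<0}\ell^{-e_\ell}.
\]
A \emph{binomial} is a polynomial $A_e+\lambda B_e$ with $e\ne0$, $e(V)=0$ and $\lambda\in\K^*$.
\end{definition}

Note that $\pi_W=\pi_{W/w}\circ\pi_w$ for a point $w$ on a line $W$.

\begin{definition}[Free part]
A non-zero homogeneous polynomial is \emph{free} if no point divides it. The \emph{free part} of a non-zero homogeneous polynomial is obtained by dividing out all points, with multiplicity.
\end{definition}

If $f$ is not a product, each circuit for it has the form $(GA_e,\lambda GB_e)$, where $G$ is a non-zero product and $A_e+\lambda B_e$ is a binomial. We call $e$ the \emph{exponent vector} of the circuit. The binomial has the same free part as $f$, up to a scalar.

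In the next two definitions, $h$ is a free polynomial of degree $t\ge1$.

\begin{definition}[Vanishing lines and split points]
A line $W$ is \emph{vanishing} if $h\in(W)$. For $c\in W$, let $\mu_c(W)$ be the multiplicity of $y$ as a factor of $h$ modulo $c$, where $y$ is any other point of $W$. Thus $\mu_c(W)>0$ exactly when $W$ is vanishing, and
\[
\sum_{W\ni c}\mu_c(W)\le t.
\]
The point $c$ is \emph{split} if equality holds, that is, if $h$ is a scalar times a product of points modulo $c$. Let $\cC$ be the set of split points. Let $\delta(c)$ be the number of vanishing lines through $c$, and let $\Delta\le t$ be the maximum of $\delta$ over all points.
\end{definition}

\begin{definition}[The relation space]\label{def:E}
For each line $W$ and each $c\in W$, fix another point $y\in W$ and complete $c,y$ to coordinates $(c,y,\mathbf z')$. For integers $\alpha\ge\beta\ge1$, give these coordinates the weights $\alpha,\beta,0$. Let $\ini(h)$ be the part of $h$ of lowest weight. Call $(W,c,\alpha,\beta)$ \emph{critical} if $\ini(h)$ is not a product of points of $W$ times a polynomial in $\mathbf z'$.

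The space $E(h)$ consists of the rational vectors $e$ such that $\supp e\subseteq\cC$, $e(V)=0$, and
\begin{equation}\label{eq:crit}
(\alpha-\beta)e_c+\beta\, e(W)=0\qquad\text{for every critical }(W,c,\alpha,\beta).
\end{equation}
\end{definition}

Only vanishing lines carry critical tuples, and only the ratio $\alpha/\beta$ matters. For $\alpha>\beta$, a tuple is critical exactly when $\ini(h)$ involves two different monomials $c^iy^j$. It therefore suffices to consider $\alpha,\beta\le t$. None of these notions changes when $\K$ is extended, so in the structural arguments we take $\K$ algebraically closed.

\subsection{Known results}

\begin{lemma}[\cite{SS12}]\label{lem:pit}
Given a black-box for a sum of at most four products of $d$ linear forms in $n$ variables, one can decide deterministically whether it is zero in time $(ndq)^{O(1)}$, with queries over an extension of size $(ndq)^{O(1)}$.
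\end{lemma}

\begin{lemma}[Moore determinant, see \cite{LN97}]\label{lem:moore}
Elements $a_1,\ldots,a_j$ of a finite extension of $\F$ are $\F$-independent if and only if the matrix $(a_i^{q^k})_{1\le i\le j,\,0\le k<j}$ is invertible.
\end{lemma}

We also use three standard facts. An irreducible polynomial of degree $n$ over $\F$ can be found deterministically in time $(nq)^{O(1)}$ \cite{Sho90}. Rational linear programs can be solved in polynomial time. On a normal projective variety over an algebraically closed field, a non-zero rational function of order zero along every prime divisor is constant.

\subsection{Binomials and their factors}

\begin{lemma}\label{lem:E}
Let $h$ be free of positive degree.
\begin{enumerate}
\item If $h$ divides a binomial $A_e+\lambda B_e$, then $e\in E(h)$.
\item If $e\in E(h)$ is an integer vector and $g$ is an irreducible factor of $h$, then $g\mid A_e-\kappa_gB_e$ for some $\kappa_g\in\K^*$.
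\item Let $e\in E(h)$ and let $W$ be vanishing. Then $|W\cap\supp e|\ne1$. If $W\cap\supp e=\emptyset$, then $\pi_We=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $c\in\supp e$. Modulo $c$ the binomial is a non-zero scalar times a product of points. The same then holds for $h$, so $c$ is split. The left side of \eqref{eq:crit} is the weight of $A_e$ minus the weight of $B_e$. If it is non-zero, then $\ini(A_e+\lambda B_e)$ equals $\ini(A_e)$ or $\lambda\ini(B_e)$. This is a product of points of $W$ and linear forms in $\mathbf z'$. Since $\ini(h)$ divides it, the tuple is not critical.

2. Let $X\subset\mathbb P^{m-1}$ be the hypersurface $g=0$. Then $A_e/B_e$ is a non-zero rational function on $X$. Let $v$ be the valuation of a prime divisor on the normalization of $X$. It suffices to prove $v(A_e/B_e)=0$.

The image $Z\subset X$ of this divisor has co-dimension $2$ in $\mathbb P^{m-1}$. We apply $v$ to homogeneous polynomials after dehomogenizing by a linear form that does not vanish on $Z$. If no point of $\supp e$ vanishes on $Z$, we are done. Otherwise a split point vanishes on $Z$, so $Z$ is the zero set of a vanishing line $W$. The points with positive value are exactly those of $W$. Any two of them span $W$, so all but at most one take the minimum value $\beta\ge1$. Let $c\in W$ have the largest value $\alpha$.

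We claim that $(W,c,\alpha,\beta)$ is critical. Non-zero forms in $\mathbf z'$ have value zero. So if the tuple were not critical, $v(\ini(h))$ would equal the weight of $\ini(h)$, while all other terms of $h$ would have larger value. This contradicts $h=0$ on $X$. Now \eqref{eq:crit} says precisely that $v(A_e/B_e)=0$.

3. Scale $e$ to be integral. Some irreducible factor $g$ of $h$ lies in $(W)$, so $A_e\equiv\kappa_gB_e$ modulo $(W)$. Hence it is impossible that exactly one of $A_e,B_e$ lies in $(W)$. If neither does, unique factorization modulo $(W)$ gives $\pi_We=0$.
\end{proof}

\begin{lemma}[Few split points]\label{lem:cover}
For free $h$ of positive degree, $|\cC|\le2q^2\Delta$.
\end{lemma}

\begin{proof}
If $\cC\ne\emptyset$, there is a vanishing line $W$. Let $c\notin W$ be split. Modulo $c$, the polynomial $h$ is a product of points and lies in the prime ideal generated by $W$. So one of its factors $\ell\neq c$ is in the $\K$-span of $c$ and $W$. By faithfulness, $\ell$ lies in the plane $\langle c,W\rangle$. The line $\langle c,\ell\rangle$ is vanishing and meets $W$. Thus $\cC$ is covered by the vanishing lines through the points of $W$, and
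\[
|\cC|\le(q+1)\bigl(1+q(\Delta-1)\bigr)\le2q^2\Delta.\qedhere
\]
\end{proof}

We next determine the points that divide a binomial. Let $e\neq0$ be an integer vector, and let $w$ be a point with $e_w=0$. By unique factorization, $A_e/B_e$ is constant modulo $w$ exactly when $\pi_we=0$. Suppose this holds. For every line $W\ni w$ that meets $\supp e$, choose a point $y_W\ne w$ on it. Since $e(W)=0$, we can write
\[
\prod_{\ell\in W}\ell^{e_\ell}=\kappa_W\,\varphi_W(w/y_W),\qquad
\varphi_W(T)=\prod_{a\in\F}(1+aT)^{n_a},\qquad\sum_an_a=0,
\]
with $\kappa_W\in\F^*$ and $\varphi_W\ne1$. Put
\begin{equation}\label{eq:kk}
\kappa=\prod_W\kappa_W,\qquad k=\min_W\ \ord_{T=0}(\varphi_W-1).
\end{equation}

\begin{lemma}[Linear factors]\label{lem:lin}
In this situation $A_e-\kappa B_e=w^kR$ for a polynomial $R$ with
\begin{equation}\label{eq:R}
R\equiv B_e\sum_Wb_W\,y_W^{-k}\not\equiv0\pmod w,\qquad b_W\in\F.
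\end{equation}
If some entry of $e$ is prime to $p$, then $k<q$.

Consequently, a point $w$ divides a binomial $A_e+\lambda B_e$ if and only if $e_w=0$, $\pi_we=0$ and $\kappa=-\lambda$. Its multiplicity is then $k$, and for each $c\in\supp e$ the line $\langle c,w\rangle$ contains a second point of $\supp e$.
\end{lemma}

\begin{proof}
Expand $A_e/B_e=\kappa\prod_W\varphi_W(w/y_W)$ modulo $w^{k+1}$. This gives the formula for $R$, with some $b_W\ne0$. The sum is non-zero because its terms have different poles modulo $w$.

Suppose an entry of $e$ on $W$ is prime to $p$. As $\sum_a n_a=0$, some $n_a$ with $a\ne0$ is prime to $p$. Then $\varphi_W'/\varphi_W=\sum_{a\ne0}n_aa/(1+aT)$ is non-zero, with numerator of degree at most $q-2$. It vanishes at $0$ to order at least $k-1$, so $k<q$.

For the last assertion, a point of $\supp e$ divides exactly one of $A_e,B_e$, and hence does not divide the binomial. The rest follows from the above and from $e(\langle c,w\rangle)=0$.
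\end{proof}

\begin{lemma}[The free part is large]\label{lem:gap}
If the free part of a binomial $A_e+\lambda B_e$ has degree $t\ge1$, then $\|e\|_1\le6q^4t$.
\end{lemma}

\begin{proof}
If $p$ divides every entry of $e$, the binomial is the $p$-th power of a binomial. Taking the root divides both $t$ and $e$ by $p$. So assume that some entry is prime to $p$.

Lemmas \ref{lem:E} and \ref{lem:cover} give $N:=|\supp e|\le2q^2t$. Fix $c\in\supp e$. By Lemma \ref{lem:lin}, every point dividing the binomial lies on one of fewer than $N$ lines through $c$, and has multiplicity less than $q$. So the degree $\|e\|_1/2$ of the binomial is at most $t+q^2N\le3q^4t$.
\end{proof}

\begin{lemma}[Restrictions]\label{lem:pres}
Let $f$ have a $\SPS(2,n,d,\F)$ circuit and not be a product. Let $\psi$ be a substitution of elements of a faithful space $V'$ for the variables. Suppose $\psi$ is injective on the $\F$-span of any four linear factors of the circuit. Then $\psi(f)\neq0$, and its free part with respect to $V'$ has positive degree.
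\end{lemma}

\begin{proof}
Write $f=G(A_e+\lambda B_e)$. Then $\psi(G)\ne0$, and the image of the binomial is a binomial. By Lemma \ref{lem:lin}, a point dividing this image has the form $\psi(w)$, with $w$ on a line through two points of $\supp e$.

For any $\ell,\ell'\in\supp e$, the map $\psi$ is injective on $\langle w,\ell,\ell'\rangle$. So it preserves $e_w$, the partition of $\supp e$ into lines through $w$, and the $\F$-linear relations on each of these lines. These data determine $\pi_we$ and the quantities \eqref{eq:kk}. Hence $w$ divides $A_e+\lambda B_e$ with the same multiplicity as $\psi(w)$ divides the image. The free part of the image therefore has degree at least that of the free part of $f$.
\end{proof}

The next two sections use the following form of Proposition \ref{prop:rank}, which is proved in Section \ref{sec:rank}.

\begin{lemma}\label{lem:dim}
For every faithful space and every free $h$ of positive degree, $\dim E(h)=O(q^9)$.
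\end{lemma}

\section{Counting Circuits: Proof of Theorem \ref{thm:count}}

\paragraph{Upper bound:}
Let $h$ be the free part of $f$, of degree $t\ge1$. A circuit $(GA_e,\lambda GB_e)$ for $f$ is determined by $e$. Indeed, $A_e\equiv-\lambda B_e\pmod h$ determines $\lambda$, and then $G=f/(A_e+\lambda B_e)$. By Lemmas \ref{lem:E} and \ref{lem:gap}, $e\in E(h)$ and $\|e\|_1\le6q^4t$.

Consider a second circuit, with data $e'\neq e$ and $\lambda'$. Then $h$ divides $\lambda'A_eB_{e'}-\lambda A_{e'}B_e$. Since $h$ is free, we may cancel common points, so $h$ divides the non-zero polynomial $\lambda'A_{e-e'}-\lambda B_{e-e'}$. Comparing degrees gives $\|e-e'\|_1\ge2t$.

In the real span of $E(h)$, the open $\ell_1$ balls of radius $t$ around these vectors are disjoint. They lie in a ball of radius $(6q^4+1)t$. By volume and Lemma \ref{lem:dim}, their number is at most $(6q^4+1)^{\dim E(h)}=2^{O(q^9\log q)}$.

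\paragraph{Lower bound:}
Let $t=\lfloor\sqrt q/2\rfloor\ge2$. Let $a,b\in\F[T]$ be monic of degree $t$, with $2t$ distinct roots in $\F$ between them. For $\lambda\ne0,-1$, the polynomials $a+\lambda b$ have degree $t$ and pairwise disjoint sets of roots. So at most $q/2$ of them have two distinct roots in $\F$. At most two have a root of multiplicity $t$, because such a root has multiplicity at least $t-1$ in $a'b-ab'$, which is non-zero of degree at most $2t-2$. Hence at least $q/2-4\ge q/4$ of them do not split over $\F$.

There are at most $q^{t+1}$ polynomials of degree $t$. So some polynomial that does not split arises from at least
\[
\frac q4\binom qt\binom{q-t}tq^{-t-1}\ \ge\ \frac14\Bigl(\frac q{2t^2}\Bigr)^t\ \ge\ 2^{t-2}
\]
triples $(a,b,\lambda)$. Its homogenization $\phi(x_1,x_2)$ has that many circuits with coprime gates.

Let $U$ be the span of $r-2$ further variables, define $P$ as in \eqref{eq:example}, and put $f=\phi(P(x_1),P(x_2))$. As $P$ is $\F$-linear, each linear factor $\ell(x_1,x_2)$ of a gate becomes the product $P(\ell)$. So these circuits give distinct circuits of rank $r$ for $f$. Setting the further variables to zero turns $f$ into $\phi^{|U|}$, so $f$ is not a product. \qed

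\section{Proper Reconstruction: Proof of Theorem \ref{thm:alg}}

\subsection{Reconstruction with a candidate set given}

Let $g$ be a polynomial with a $\SPS(2,n,d,\F)$ circuit. Call a set $\cD$ of points \emph{sufficient} for $g$ if the following holds. If $g$ is not a product, $\cD$ contains all linear factors of the gates of all its circuits. If $g$ is a non-zero product, $\cD$ contains its linear factors.

Let $\gamma_1,\ldots,\gamma_n$ be a basis of $\K=\F_{q^n}$ over $\F$, and consider the substitution
\[
\Gamma:\ x_i\longmapsto\gamma_iz_1+\gamma_i^qz_2+\gamma_i^{q^2}z_3+\gamma_i^{q^3}z_4.
\]
It is injective on linear forms over $\F$. By Lemma \ref{lem:moore}, their image $V$ is faithful. We identify each form with its image.

\begin{algorithm}[Circuits from a candidate set]\label{alg:core}
\textbf{Input:} a black-box for $g$ and a sufficient set $\cD$. \textbf{Output:} the factorization of $g$ if it is a product, and all its circuits otherwise.
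\begin{enumerate}
\item Compute $\hat g=\Gamma(g)$ in the monomial basis. If $\hat g=0$, \textbf{return} $0$.
\item Divide $\hat g$ as often as possible by the points of $\cD$ and the points on lines joining two points of $\cD$. Let $h$ be the quotient and $t$ its degree. If $t=0$, \textbf{return} the factorization found.
\item Compute $E_\cD=\{e\in E(h):\supp e\subseteq\cD\}$, and let $\rho$ be its dimension. Find a basis $b_1,\ldots,b_\rho$ such that $\|b_i\|_1=1$ and the $\ell_1$ distance from $b_i$ to $\langle b_1,\ldots,b_{i-1}\rangle$ is $1$.
\item For each choice of integer multiples $\xi_1,\ldots,\xi_\rho$ of $t/(4\rho)$ with $|\xi_i|\le7q^42^\rho t$, do the following. Skip the choice if a step fails.
\begin{enumerate}
\item Round every entry of $\sum_i\xi_ib_i$ to a nearest integer, and call the result $e^0$. Require $\|e^0\|_1\le3d$.
\item Find $P,Q\in\K[z_1,\ldots,z_4]$ of degree less than $t/2$, not both zero, such that
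\begin{equation}\label{eq:pade}
h\mid A_{e^0}P+B_{e^0}Q.
\end{equation}
Define $e$ on $\cD$ by $e_c=e^0_c+\ord_cP-\ord_cQ$.
\item For each $\lambda\in\F^*$, test whether $G=\hat g/(A_e+\lambda B_e)$ is an element of $\F^*$ times a product of points of $\cD$. If so, write $(GA_e,\lambda GB_e)$ in the original variables. Keep it if both gates have degree $d$ and their sum is $g$, tested by Lemma \ref{lem:pit}.
\end{enumerate}
\item \textbf{Return} the distinct circuits kept.
\end{enumerate}
\end{algorithm}

\begin{lemma}
Algorithm \ref{alg:core} is correct.
\end{lemma}

\begin{proof}
If $g$ is a product, Step 1 or 2 returns it. Suppose it is not. By Lemma \ref{lem:pres}, $\hat g$ is non-zero and has a free part of positive degree. By Lemma \ref{lem:lin}, Step 2 tries every point that divides $\hat g$, so $h$ is this free part. In particular $h$ is coprime to $A_{e^0}$ and $B_{e^0}$. Hence neither $P$ nor $Q$ is zero in Step 4(b), and $e$ is well defined. Every circuit kept has been verified, so it remains to show that none is missed.

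Let $(GA_e,\lambda GB_e)$ be a circuit for $g$. Then $e\in E_\cD$ and $\|e\|_1\le6q^4t$, by Lemmas \ref{lem:E} and \ref{lem:gap}. Write $e=\sum_i\eta_ib_i$ and put $e^{(i)}=\sum_{j\le i}\eta_jb_j$. The choice of basis gives $|\eta_i|\le\|e^{(i)}\|_1$, and hence $\|e^{(i-1)}\|_1\le2\|e^{(i)}\|_1$. Therefore $|\eta_i|\le6q^42^\rho t$ for all $i$.

Some choice in Step 4 thus has $|\xi_i-\eta_i|\le t/(8\rho)$ for all $i$, so that $\|e-\sum_i\xi_ib_i\|_1\le t/8$. Since $e$ is integral, rounding at most doubles the error in each entry. So $\|e-e^0\|_1\le t/4$, and also $\|e^0\|_1\le2d+t/4\le3d$.

The pair $P^*=A_{e-e^0}$, $Q^*=\lambda B_{e-e^0}$ has degrees at most $t/4$. It satisfies \eqref{eq:pade}, because $A_{e^0}P^*+B_{e^0}Q^*$ is a multiple of $A_e+\lambda B_e$. If $(P,Q)$ is any solution, then $h$ divides $A_{e^0}(PQ^*-P^*Q)$, and so divides $PQ^*-P^*Q$. This polynomial has degree less than $t$ and must be zero. Hence $P/Q=P^*/Q^*$, and Step 4(b) recovers $e$. Step 4(c) then recovers $\lambda$ and $G$.
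\end{proof}

\begin{lemma}\label{lem:time}
Algorithm \ref{alg:core} runs deterministically in time $2^{O(q^{18})}(nd(|\cD|+1))^{O(1)}$.
\end{lemma}

\begin{proof}
Present $\K$ as a quotient of $\F[S]$, and lift the coefficients of $\Gamma$ to polynomials in $S$ of degree less than $n$. Substituting into $g$ gives a polynomial over $\F$ in $S,z_1,\ldots,z_4$ with individual degrees at most $nd$. We interpolate it on a grid over an extension with more than $nd$ elements, and reduce it to obtain $\hat g$. No query over $\K$ is needed. All later polynomials have four variables and degree $O(d)$, so their arithmetic takes polynomial time.

For Step 3, let $\cD'$ be the set of $c\in\cD$ such that the numbers $\mu_c(W)$ sum to $t$ over the lines $W$ joining $c$ to other points of $\cD$. We find $\cD'$ by trial division. Its points are split, and we know all vanishing lines through them. By Part 3 of Lemma \ref{lem:E}, every vector of $E_\cD$ is supported on $\cD'$. For such vectors, \eqref{eq:crit} is trivial on lines that miss $\cD'$. On each remaining vanishing line we test the at most $(q+1)t^2$ relevant tuples directly. This gives linear equations for $E_\cD$.

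From any basis $a_1,\ldots,a_\rho$ of $E_\cD$, we obtain $b_i$ by minimizing the $\ell_1$ norm over $a_i+\langle a_1,\ldots,a_{i-1}\rangle$ and normalizing. Each minimization is a linear program of polynomial size.

By Lemma \ref{lem:dim}, Step 4 makes $O(\rho q^42^\rho)^\rho=2^{O(q^{18})}$ choices. For each, \eqref{eq:pade} is a linear system of size $d^{O(1)}$ over $\K$. The rest is trial division and Lemma \ref{lem:pit}.
\end{proof}

\subsection{Finding the candidate sets}

Let $s$ be the least integer with $q^s>n(2dq)^4$. Identify $\F_{q^s}$, as an $\F$-space, with the linear forms in new variables $\mathbf y=(y_1,\ldots,y_s)$. For $\omega\in\F_{q^s}$, let $L_j(\mathbf y)$ be the form corresponding to $\omega^{j-1}$. For $0\le i\le n$ define
\[
f_i=f(L_1+x_1,\ \ldots,\ L_i+x_i,\ L_{i+1},\ \ldots,\ L_n).
\]
Each $f_i$ is a sum of two products, and we can simulate a black-box for it. Moreover $f_{i-1}=f_i|_{x_i=0}$ and $f=f_n|_{\mathbf y=0}$.

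\begin{algorithm}[Reconstruction]\label{alg:main}
\textbf{Input:} a black-box for $f$ and integers $n,d$. \textbf{Output:} as in Theorem \ref{thm:alg}.
\begin{enumerate}
\item For each $\omega$, run Algorithm \ref{alg:core} on $f_0$, with all forms in $\mathbf y$ as candidates. Fix an $\omega$ for which $f_0$ is not a product. If there is none, fix one for which $f_0\neq0$. If there is none of these either, \textbf{return} $(0,0)$.
\item For $i=1,\ldots,n$, run Algorithm \ref{alg:core} on $f_i$. As candidates use all forms $\ell+ax_i$, where $a\in\F$ and $\ell$ occurs in the output for $f_{i-1}$.
\item Set $\mathbf y=0$ in the output for $f_n$, and \textbf{return} the result. A single product $M$ is returned as $(M,0)$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The case $f=0$ is clear. Otherwise fix a circuit for $f$, taking $(f,0)$ if $f$ is a product. At most $(2dq)^4$ forms lie in the span of four linear factors of its non-zero gates. The substitution $x_j\mapsto L_j$ kills a given non-zero form for fewer than $n$ values of $\omega$. So for some $\omega$ it is injective on all these spans. For this $\omega$ we have $f_0\ne0$, and by Lemma \ref{lem:pres}, $f_0$ is a product only if $f$ is.

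Suppose that $f$ is not a product. Then Step 1 selects an $f_0$ that is not a product. As $f_0$ is a restriction of every $f_i$, no $f_i$ is a product. Setting $x_i=0$ in a circuit for $f_i$ gives a circuit for $f_{i-1}$, and neither gate becomes zero. By induction this circuit is in the output for $f_{i-1}$, so the candidate set for $f_i$ is sufficient. We thus obtain all circuits for $f_n$. Setting $\mathbf y=0$ in any of them gives a circuit for $f$. Every circuit for $f$ arises in this way, from its image under $x_j\mapsto L_j+x_j$.

If $f$ is a non-zero product, then so is every $f_i$, and the same induction applies to their linear factors.

Step 1 makes $q^s=(ndq)^{O(1)}$ calls, each with at most $q^s$ candidates. By Theorem \ref{thm:count}, each of the other $n$ calls has at most $2^{O(q^9\log q)}d$ candidates. Lemma \ref{lem:time} gives the running time.
\end{proof}

\section{Proof of Proposition \ref{prop:rank}}\label{sec:rank}

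Take $V$ to be the space of all forms over $\F$. The polynomial $g$ of Proposition \ref{prop:rank} is free, and each non-zero relation $e$ gives a binomial divisible by $g$. So $e\in E(g)$ by Lemma \ref{lem:E}, and it suffices to prove Lemma \ref{lem:dim}.

Fix a faithful space and a free $h$ of degree $t\ge1$. Write $E=E(h)$. We may assume $\cC\neq\emptyset$, and hence $\Delta\ge1$.

\subsection{Every relation has large support}

\begin{lemma}\label{lem:dist}
Every non-zero $e\in E$ satisfies $|\supp e|\ge\Delta/(q+1)$.
\end{lemma}

\begin{proof}
Scale $e$ to an integer vector whose entries have greatest common divisor $1$, and put $N=|\supp e|$. Choose $w$ with $\delta(w)=\Delta$. If $e_w\ne0$, then each vanishing line through $w$ contains another point of $\supp e$, by Part 3 of Lemma \ref{lem:E}. In that case $\Delta\le N$.

Now let $e_w=0$. At most $N$ lines through $w$ meet $\supp e$. Call the other vanishing lines through $w$ \emph{empty}. It suffices to show that there are at most $qN$ empty lines.

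\emph{Case 1: $\pi_we\neq0$.} We work in $V/w$, where lines through $w$ become points. Fix a point $x$ in the support of $\pi_we$. An empty line $W$ is a point different from $x$, and $\pi_We=0$ by Part 3 of Lemma \ref{lem:E}. So the line of $V/w$ joining $x$ to $W$ contains a second point of the support of $\pi_we$. There are fewer than $N$ such lines through $x$, and each has $q$ points besides $x$. Hence there are at most $qN$ choices for $W$.

\emph{Case 2: $\pi_we=0$.} By Lemma \ref{lem:lin}, $A_e-\kappa B_e=w^kR$ with $k<q$. Let $W$ be empty, and let $g\in(W)$ be an irreducible factor of $h$. Both $A_e-\kappa B_e$ and $A_e-\kappa_gB_e$ lie in $(W)$, while $B_e$ does not. So $\kappa_g=\kappa$ and $g\mid w^kR$. As $h$ is free, $g\mid R$, and therefore $R\in(W)$.

Put the sum in \eqref{eq:R} over a common denominator. Its numerator $Y$ is non-zero modulo $w$ and has degree at most $kN$. Since $R\in(W)$ and $B_e\notin(W)$, we get $Y\in(W)$. Distinct empty lines thus give non-proportional linear factors of $Y$ modulo $w$. There are at most $kN\le qN$ of these.
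\end{proof}

\subsection{Proof of Lemma \ref{lem:dim}}

Put $\theta=\Delta/(2(q+1)^4)$, and call a point $w$ \emph{rich} if $\delta(w)\ge\theta$. When we apply Proposition \ref{prop:proj} we pass to real spans, which changes no dimension.

\begin{lemma}\label{lem:rich}
There is $\sigma=O(q^8)$ such that $\dim\pi_w(E)\le\sigma$ for every rich point $w$.
\end{lemma}

\begin{proof}
Let $W$ be a vanishing line. By Part 3 of Lemma \ref{lem:E}, $\pi_W$ kills every $e\in E$ that is zero on the $q+1$ points of $W$. Hence $\dim\pi_W(E)\le q+1$.

Apply Proposition \ref{prop:proj} in $V/w$ to the space $\pi_w(E)$, with $\cT$ the set of vanishing lines through $w$. This space is supported on at most $|\cC|\le2q^2\Delta$ points, by Lemma \ref{lem:cover}. We obtain
\[
\dim\pi_w(E)\le2q(q+2)+q^2\cdot\frac{2q^2\Delta}{\theta}=O(q^8).\qedhere
\]
\end{proof}

If every split point is rich, apply Proposition \ref{prop:proj} to $E$ with $\cS=\cT=\cC$. It gives $\dim E\le2q(\sigma+1)+q^2=O(q^9)$, as required.

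So suppose that some split point $c_0$ is not rich. The values $\mu_{c_0}(W)$ sum to $t$, and fewer than $\theta$ of them are non-zero. Hence some line $W_0\ni c_0$ has
\begin{equation}\label{eq:heavy}
\mu_{c_0}(W_0)>t/\theta.
\end{equation}
Define
\[
E_0=\{e\in E:\ e_w=0\text{ and }\pi_we=0\text{ for every rich }w\in W_0\}.
\]
By Lemma \ref{lem:rich}, $E_0$ has co-dimension at most $q(\sigma+1)=O(q^9)$ in $E$. We show that $E_0=0$.

Call a point \emph{exceptional} if it lies on a line of one of the following two kinds:
\begin{enumerate}
\item a vanishing line through a point of $W_0$ that is not rich;
\item a line $W$ through a point $w\in W_0\setminus\{c_0\}$ with $\mu_w(W)>t/(q\theta)$.
\end{enumerate}
There are at most $(q+1)\theta$ lines of the first kind. Since $\sum_W\mu_w(W)\le t$, there are at most $q^2\theta$ of the second. So the number of exceptional points is at most
\begin{equation}\label{eq:exc}
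(q+1)(q^2+q+1)\theta\le(q+1)^3\theta<\frac{\Delta}{q+1}.
\end{equation}

\begin{lemma}\label{lem:tangent}
If $e\in E_0$ and $c$ is a split point that is not exceptional, then $e_c=0$.
\end{lemma}

\begin{proof}
The point $c$ lies on no vanishing line through $c_0$. So $c\notin W_0$, and the line $U=\langle c,c_0\rangle$ is not vanishing. Let $\Pi$ be the plane $\langle c,W_0\rangle$, which contains $U$.

We can factor the non-zero polynomial $h$ modulo $(U)$ by first reducing modulo $c$, or by first reducing modulo $c_0$. Both points are split. Comparing the multiplicities of the linear factor that corresponds to $\Pi/U$, and using \eqref{eq:heavy}, we get
\[
\sum_{c\in W\subset\Pi}\mu_c(W)=\sum_{c_0\in W\subset\Pi}\mu_{c_0}(W)>\frac t\theta.
\]
The line $U$ contributes nothing to the left side. So one of the other $q$ lines $W$ through $c$ in $\Pi$ has $\mu:=\mu_c(W)>t/(q\theta)$. This line is vanishing and meets $W_0$ in a point $w\ne c_0$. As $c$ is not exceptional, $w$ is rich and
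\[
\mu_w(W)\le t/(q\theta)<\mu.
\]

Write $h=\sum h_{ij}(\mathbf z')c^iy^j$ in the coordinates of Definition \ref{def:E}. Then $\mu$ is the least $j$ with $h_{0j}\neq0$. Some $h_{ij}\ne0$ has $i+j<\mu$, for otherwise $h\in(W)^\mu$ and $\mu_w(W)\ge\mu$. Such a term has $i\ge1$. So we can choose integers $\alpha>\beta\ge1$ with
\[
\frac\alpha\beta=\max\Bigl\{\frac{\mu-j}i:\ i\ge1,\ h_{ij}\ne0\Bigr\}.
\]
Every term of $h$ has weight $\alpha i+\beta j\ge\beta\mu$. Equality holds at $(0,\mu)$, and also at a pair that attains the maximum. Hence $(W,c,\alpha,\beta)$ is critical, and $(\alpha-\beta)e_c+\beta e(W)=0$.

Finally, $w$ is a rich point of $W_0$, so $e(W)=e_w+(\pi_we)(W/w)=0$. Therefore $e_c=0$.
\end{proof}

By Lemma \ref{lem:tangent}, every $e\in E_0$ is supported on exceptional points. By \eqref{eq:exc} and Lemma \ref{lem:dist}, it is zero. Thus $\dim E=O(q^9)$ in this case too. \qed

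\section{Proof of Proposition \ref{prop:proj}}

Let $\rho=\dim E$, and let $\mathbf P$ be the orthogonal projection of $\R^\cS$ onto $E$. For $x\in\cT$, let $\mathbf M_x$ be the matrix of the quadratic form $e\mapsto e_x^2+\|\pi_xe\|_2^2$ on $\R^\cS$, where $e_x=0$ if $x\notin\cS$.

The matrix $\mathbf M_x$ is block diagonal, and its blocks are all-ones matrices of size at most $q$. So it is positive semidefinite with norm at most $q$. By assumption, $\mathbf P\mathbf M_x\mathbf P$ has rank at most $\sigma+1$. Hence
\begin{equation}\label{eq:trace}
\tr(\mathbf P\mathbf M_x)\le q(\sigma+1).
\end{equation}

Write the average of $\mathbf M_x$ over $x\in\cT$ as $\mathbf I+\mathbf N$. Then $\mathbf N$ has non-negative entries, zero diagonal, and row sums at most $q$. For $a\ne b$, the $(a,b)$ entry of $\mathbf M_x$ is non-zero only if $x$ is one of the $q-1$ other points on the line through $a$ and $b$. So every entry of $\mathbf N$ is at most $q/|\cT|$, and its Frobenius norm satisfies $\|\mathbf N\|_F^2\le q^2|\cS|/|\cT|$.

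We have $\tr\mathbf P=\|\mathbf P\|_F^2=\rho$. Averaging \eqref{eq:trace} and applying the Cauchy--Schwarz inequality gives
\[
\rho\le q(\sigma+1)+|\tr(\mathbf P\mathbf N)|\le q(\sigma+1)+\sqrt\rho\,\|\mathbf N\|_F\le q(\sigma+1)+\frac\rho2+\frac{q^2|\cS|}{2|\cT|}.
\]
Rearranging proves the proposition. \qed

\end{document}
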